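# The Information Lost by the Periodogram of a Gaussian Field with Randomly Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the efficiency of every estimator that uses only the sampling pattern and the untapered, zero-filled periodogram at the Fourier frequencies. The Debiased Spatial Whittle estimator is the leading example. We consider a stationary Gaussian field with a smooth positive spectral density, on a grid of any dimension whose sides all grow faster than the logarithm of its size. Each site is missing independently with probability $q$. If $0<q<1/2$ and the field is not white noise, the periodogram loses a positive proportion of the Fisher information, so none of these estimators is asymptotically efficient. For small $q$ the loss per site is $\Delta q+O(q^2)$, with $\Delta$ explicit, and the debiased estimating equation extracts all but $O(q^2)$ of the information that remains. Both orders are exact for a variance parameter. The proofs construct motions of the data that preserve both the periodogram and the gaps.

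## 1. Introduction

Replacing missing values by zeros is a long-standing way to keep Fourier methods available for incomplete data (Parzen, 1963; Fuentes, 2007). Guillaumin et al. (2022) remove the resulting bias by fitting the periodogram to its exact expectation. Their Debiased Spatial Whittle estimator converges at the square-root rate under a wide range of sampling patterns, and for Gaussian fields on complete grids it attains the Cramér–Rao bound. For incomplete grids their theory leaves open how far its variance is from the best possible.

There is earlier evidence of a gap. Dunsmuir and Robinson (1981) remarked that their frequency-domain estimators for incomplete series did not seem to be efficient. Stahn and Gizon (2008) found by simulation that fitting complex Fourier coefficients can outperform fitting the power spectrum. Gruetjen and Shellard (2014) improved spectral estimates on a masked sky by adding statistics that couple frequencies. Walbert et al. (2026) evaluated the sandwich variance of the debiased estimator under random deletions.

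These studies concern particular estimators, so they cannot separate two possible causes of inefficiency. The Whittle criterion treats dependent periodogram ordinates as independent, which a better criterion might repair. The periodogram also discards the phases, which no criterion can repair.

We separate the two causes for smooth Gaussian models with independently missing sites. For a non-white field, discarding the phases loses a positive proportion of the information at every missing fraction $q\in(0,1/2)$. For small $q$ we compute this loss to first order, and show that ignoring the dependence costs only $O(q^2)$. Hence even the exact joint likelihood of the periodogram cannot improve on the Debiased Spatial Whittle likelihood to first order in $q$.

The closest lower bound we know belongs to phase retrieval. Dudeja et al. (2020) show that noisy magnitudes of Haar-distributed measurements cannot locate a signal when there are fewer than two measurements per complex unknown. Here the magnitudes are exact, the transform is the Fourier transform, and the target is a covariance parameter. Failure to locate the signal does not settle our question: on a complete grid the phases are lost, yet the periodogram is efficient.

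Section 2 fixes notation and Section 3 describes the method. Section 4 gives the geometric property of random sampling patterns on which the method rests. Section 5 states the bounds, Section 6 works out an example, and Section 7 discusses limitations. Longer proofs follow in the Supplementary Material.

## 2. Notation and assumptions

Let $X_s$, $s\in\mathbb Z^d$, be a zero-mean stationary Gaussian field with covariance $c(u;\theta)$ and aliased spectral density
$$f(\omega;\theta)=\sum_u c(u;\theta)e^{-i\omega\cdot u}.$$
A dot denotes differentiation in $\theta$. We write $\langle\cdot\rangle$ for the average over $[0,2\pi)^d$, and $c_0=\langle f\rangle$ for the variance.

The grid has sides $n_1,\dots,n_d$, shortest side $n_{\min}$, and $N$ sites. The *mask* $g_s$ equals one on the observed set $S$ and zero on the missing set $M$. Put $G=\operatorname{diag}(g)$ and $H=\mathrm{Id}-G$, with ranges $\mathbb R^S$ and $\mathbb R^M$. Let $C$ be the covariance matrix of $X$ on the grid. Given the mask, the zero-filled data $Y=GX$ have covariance $\Sigma=GCG$, with pseudo-inverse $\Sigma^+$.

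With $e_\omega(s)=N^{-1/2}e^{i\omega\cdot s}$, the periodogram and its expectation are
$$I(\omega)=|e_\omega^*Y|^2,\qquad \bar I(\omega)=e_\omega^*\Sigma e_\omega,\qquad \omega\in\Omega=\prod_j\{2\pi k/n_j:0\le k<n_j\}.$$
These are the frequencies that Guillaumin et al. (2022) use in practice. Their normalisation differs from ours by a known factor.

**Assumption 1 (Model and sampling).**

- (1a) The parameter lies in a compact interval, and $\theta\mapsto c(\cdot\,;\theta)$ is continuously differentiable in the norm $\sum_u(1+\|u\|_1)|c(u)|$.
- (1b) We have $0<f_{\min}\le f\le f_{\max}$, and $\dot f(\cdot\,;\theta)\not\equiv0$ for every $\theta$.
- (1c) The $g_s$ are observed, independent of each other and of $X$, and $\Pr(g_s=0)=q=1-p$ is fixed in $(0,1/2)$.
- (1d) $N\to\infty$ and $n_{\min}/\log N\to\infty$.

This assumption is in force throughout. It covers the Matérn family. For a vector parameter, the results apply along each line in the parameter set on which (1a) and (1b) hold.

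We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms. The constant $K$ may depend on the model and on an upper bound $q_1<1/2$ for $q$, but not on $N$, $\theta$ or $q$. All estimates are for large $N$. In particular, $O(q^j)$ means bounded by $Kq^j$ once $N$ exceeds a threshold that may depend on $q$. An event is *negligible* if its probability decays faster than every power of $N$.

## 3. Methodology

### 3.1. Three measures of information

The score of the data is
$$U=\tfrac12\{Y^T\Gamma Y-\operatorname{tr}(\Gamma\Sigma)\},\qquad \Gamma=\Sigma^+\dot C\Sigma^+ .$$
Let $\mathcal P$ denote conditional expectation given $(g,I)$, so that $\mathcal PU$ is the score of $(g,I)$. For an even weight function $\lambda$, put
$$U_\lambda=\tfrac12\sum_{\omega\in\Omega}\lambda(\omega)\{I(\omega)-\bar I(\omega)\}.$$
The debiased Whittle score $U_W$ has $\lambda=\dot{\bar I}/\bar I^2$, and we set it to zero if $S$ is empty. Averaging over both the field and the mask, define
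$$\mathcal F_{\rm all}=\frac{\mathrm EU^2}{N},\qquad \mathcal F_{\rm per}=\frac{\mathrm E(\mathcal PU)^2}{N},\qquad \mathcal F_W=\frac{(\mathrm EUU_W)^2}{N\,\mathrm EU_W^2}.$$
The first two are the Fisher informations per site of the data and of the periodogram. The quantity $1/(N\mathcal F_W)$ is the sandwich variance of Guillaumin et al. (2022, Proposition 4), with its moments averaged over masks. By orthogonality,
$$N(\mathcal F_{\rm all}-\mathcal F_{\rm per})=\mathrm E(U-\mathcal PU)^2,\qquad N(\mathcal F_{\rm per}-\mathcal F_W)=\min_t\mathrm E(\mathcal PU-tU_W)^2. \tag{1}$$

### 3.2. Rotating the phases

We study $\mathcal P$ by constructing statistics that it annihilates.

Call a pair $v=\{\omega,-\omega\}$ of distinct Fourier frequencies a *label*. Let $y_v\in\mathbb R^2$ be the coordinates of $y$ along $\sqrt2\operatorname{Re}e_\omega$ and $\sqrt2\operatorname{Im}e_\omega$. At most $2^d$ vectors $e_\omega$, those with $\omega=-\omega$ modulo $2\pi$, complete this *real Fourier basis*. Let $P_0$ project onto them, and put $P=\mathrm{Id}-P_0$. All basis vectors have entries bounded by $(2/N)^{1/2}$. Let $J$ be the rotation of $\mathbb R^2$ through a right angle.

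**Definition 1 (Tangent fields).** Fix the mask. A locally Lipschitz map $V:\mathbb R^S\to\mathbb R^N$ is *rotational* if $P_0V=0$ and every $V_v(y)$ is a multiple of $Jy_v$. It is *tangent* if, in addition, $HV=0$.

Put $\|V\|_*^2=\mathrm E|V(Y)|^2+\mathrm E\|\nabla V(Y)\|_F^2$. When $HV=0$, define $\delta(V)=Y^T\Sigma^+V(Y)-\operatorname{div}V(Y)$. If $\|V\|_*$ is finite, then
$$\mathrm E\{\phi(Y)\delta(V)\}=\mathrm E\{V^T\nabla\phi\},\qquad \mathrm E\,\delta(V)^2\le K\|V\|_*^2, \tag{2}$$
for every smooth $\phi$ that is square integrable together with its gradient. These are Gaussian integration by parts and the divergence inequality (Nualart, 2006, Section 1.3), applied after whitening.

**Lemma 1 (Statistics orthogonal to the periodogram).** If $V$ is tangent and $\|V\|_*<\infty$, then $\mathcal P\delta(V)=0$.

*Proof.* If $\phi$ is a smooth compactly supported function of the periodogram, then $V^T\nabla\phi=0$. Apply (2). ∎

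## 4. Properties of sampling patterns

### 4.1. Basic properties

Let $C^\circ$ be the circulant matrix with eigenvalues $f(\omega)$, $\omega\in\Omega$, and put $\Sigma^\circ=GC^\circ G$. The average of $\Sigma^\circ$ over masks is the circulant $D=p^2C^\circ+pq\,C^\circ_{00}\,\mathrm{Id}$. Its eigenvalues $D_v$ lie in $[pf_{\min},pf_{\max}]$.

**Lemma 2 (Periodic approximation).** For every mask there is $Y^\circ\sim N(0,\Sigma^\circ)$, jointly Gaussian with $Y$, such that every real Fourier basis vector $e$ satisfies
$$\operatorname{var}\{e^T(Y-Y^\circ)\}+|(C-C^\circ)e|^2+|(\dot C-\dot C^\circ)e|^2\le K/n_{\min}.$$

Put $\mu=N^{-1/2}\log N$. Call a matrix *flat* if its norm is at most $K$ and its entries in the real Fourier basis are at most $K\mu$ in absolute value.

**Lemma 3 (Regular masks).** Outside a negligible set of masks, $G-p\,\mathrm{Id}$ and $\Sigma^\circ-D$ are flat.

*Proof.* Each entry has mean zero. Since $c$ is summable, changing one $g_s$ changes the entry by at most $K/N$. The bounded differences inequality and a union bound give the claim. ∎

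We call these masks *regular*. They satisfy $|M|/N=q+O(\mu)$.

### 4.2. Keeping the gaps empty

A rotation of the phases will usually put non-zero values into the gaps. We need to cancel those values by a second rotation of comparable size. For $\epsilon>0$, define
$$\xi(z)=\frac{(Jz)(Jz)^T}{|z|^2+\epsilon},\qquad \Xi(y)=\bigoplus_v\xi(D_v^{-1/2}y_v),$$
with $\Xi P_0=0$. Then $0\preceq\Xi\preceq\mathrm{Id}$, and $\Xi w$ is rotational for every field $w$. For a standard normal $Z\in\mathbb R^2$, rotational invariance gives $\mathrm E\xi(Z)=\alpha\,\mathrm{Id}$, where $\alpha\uparrow1/2$ as $\epsilon\downarrow0$.

**Proposition 1 (Transversality).** Given $q_1<1/2$, there are $\epsilon,\tau>0$, with $\alpha>q_1$, for which the following holds. If $q\le q_1$ then, uniformly over regular masks and outside a negligible event,
$$z^T\Xi(Y)z\ge\tau|z|^2\qquad\text{for all }z\in\mathbb R^M. \tag{3}$$

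The fraction $1/2$ cannot be increased here, because $\Xi$ has rank at most $N/2$. The difficulty in the proof is that the mask makes the phases dependent.

Fix these $\epsilon$ and $\tau$. Let $\eta(y)$ be the function of the least eigenvalue of $H\Xi(y)H$ on $\mathbb R^M$ that equals zero below $\tau/4$, equals one above $\tau/2$, and is linear in between. Put $\mathcal R=\Xi(H\Xi H)^+$.

**Lemma 4 (Correction of a rotational field).** If $V_0$ is rotational, then $V=\eta(V_0-\mathcal RV_0)$ is tangent, and
$$\|V\|_*\le K\|V_0\|_*,\qquad \|\eta\mathcal RV_0\|_*\le K\|HV_0\|_* .$$

*Proof.* Where $\eta>0$ we have $H\mathcal R=H$, $\mathcal R=\mathcal RH$ and $\|\mathcal R\|\le4/\tau$. In particular, $V$ is tangent.

For fixed $z$, the derivative of $\mathcal Rz$ in direction $x$ is $(\mathrm{Id}-\mathcal R)(\partial_x\Xi)z'$, where $z'=(H\Xi H)^+z$. The map $x\mapsto(\partial_x\Xi)z'$ is block diagonal with blocks bounded by $K|z'_v|$, so its Frobenius norm is at most $K|z|$. Also $|\nabla\eta|\le K$, because $\xi$ is Lipschitz. The product rule gives both bounds. ∎

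## 5. Theory

### 5.1. Inefficiency of the periodogram

**Theorem 1 (Loss of information).** Under Assumption 1, $\mathcal F_{\rm all}$ converges to a limit $\mathcal F(\theta)$. If $f(\cdot\,;\theta)$ is not constant, then
$$\limsup_{N\to\infty}\mathcal F_{\rm per}<\mathcal F(\theta).$$

The proof finds a tangent field $V$ for which $\delta(V)$ stays correlated with the score. It requires two lemmata. The first says that the weight which the score gives to a pair of sites depends on which other sites are observed.

**Lemma 5 (Dependence of the score on the mask).** The limit $\mathcal F(\theta)$ exists. If $f(\cdot\,;\theta_0)$ is not constant, there are matrices $A=GAG$, depending only on the mask and flat outside a negligible set, such that
$$N^{-1}\mathrm E\operatorname{tr}(\Gamma A)\to\sigma(\theta),$$
where $\sigma$ is continuous and $\sigma(\theta_0)\ne0$.

**Lemma 6 (Averaging over phases).** Let $W$ be a fixed non-commutative polynomial in $\Xi(Y)$ and $G$. There is a number $\pi_0$ such that, uniformly over regular masks and flat $A=GAG$, with $w=A(\Sigma^\circ)^+Y$,
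$$\mathrm E\{\operatorname{tr}(GWG)\mid g\}=\pi_0pN+o(N),\qquad \mathrm E\{(\Gamma Y)^TWw\mid g\}=\pi_0\operatorname{tr}(\Gamma A)+o(N).$$

### 5.2. Near-optimality of the debiased likelihood

Put $h=\dot f/f$, $a=\langle1/f\rangle$ and $b=\langle h/f\rangle$.

**Theorem 2 (Small missing fractions).** Suppose that Assumption 1 holds and $q\le1/4$.

(a) We have $N^{-1}\mathrm E(\mathcal PU-U_W)^2=O(q^2)$. Consequently,
$$0\le\mathcal F_{\rm per}-\mathcal F_W=O(q^2).$$

(b) We have $\mathcal F_{\rm all}-\mathcal F_{\rm per}=\Delta q+O(q^2)$, where
$$\Delta=\Big(c_0-\frac1a\Big)\Big(\Big\langle\frac{h^2}f\Big\rangle-\frac{b^2}a\Big)-\Big(\langle h\rangle-\frac ba\Big)^2+\frac12\Big\{\Big(c_0+\frac1a\Big)b-2\langle h\rangle\Big\}^2.$$
Moreover, $\Delta>0$ unless $f$ is constant or $h$ is proportional to $1+af$.

These information bounds apply to estimators without any requirement of unbiasedness, smoothness or computability.

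**Corollary 1 (Local minimax bounds).** Suppose that Assumption 1 holds and $\theta$ is an interior point. For any estimators $T_N=T_N(g,I)$, put
$$\operatorname{Risk}(T)=\lim_{t\downarrow0}\liminf_{N\to\infty}\sup_{|\gamma-\theta|\le t}N\,\mathrm E_\gamma(T_N-\gamma)^2.$$

(a) If $f(\cdot\,;\theta)$ is not constant, then $\inf_T\operatorname{Risk}(T)>1/\mathcal F(\theta)$.

(b) If $q\le1/4$, then $\inf_T\operatorname{Risk}(T)\ge1/(\liminf_N\mathcal F_W+Kq^2)$.

## 6. Application to a variance parameter

Let $\kappa=\langle f\rangle\langle1/f\rangle$. This is the variance of the field divided by the mean-squared error of interpolating one site from all the others.

**Proposition 2 (Both orders are exact).** Under Assumption 1, let $f=e^\theta f_0$ with $f_0$ not constant. Then $\kappa>1$ and, for all sufficiently small $q$ and all large $N$,
$$\frac{\mathcal F_{\rm per}}{\mathcal F_{\rm all}}=1-(\kappa-1)^2q+O(q^2),\qquad \frac{q^2}K\le\mathcal F_{\rm per}-\mathcal F_W\le Kq^2 .$$

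Thus a missing site costs exact likelihood one observation. To first order it costs the periodogram $1+(\kappa-1)^2$ observations.

For the separable covariance $e^\theta\exp(-|u_1|/\ell_1-|u_2|/\ell_2)$, we have $\kappa=\coth(1/\ell_1)\coth(1/\ell_2)$. The cost is about 15 observations when both ranges equal 2, and about 610 when both equal 5. The larger this slope, the smaller $q$ must be for the expansion to be accurate.

## 7. Discussion

In the setting of Assumption 1, with few missing sites, there is little to gain from modelling the correlations between periodogram ordinates. A first-order gain requires more than the zero-filled periodogram. Imputation methods, such as those of Stroud et al. (2017) and Guinness and Fuentes (2017), use the phases and are not subject to our bounds.

We have not determined the value of $\mathcal F_{\rm per}$ at a fixed $q$, and we make no claim for $q\ge1/2$. Above one half, the periodogram has more distinct ordinates than there are observations. This is the regime of the uniqueness conjecture of Bendory and Edidin (2020), and no information is lost whenever the periodogram determines the data up to sign. Oversampling the frequencies can have the same effect when $d\ge2$ (Hayes, 1982). Finer frequency grids, tapers and dependent missingness are outside our results.

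---

# Supplementary Material: proofs of lemmata, propositions and theorems

### Proof of Lemma 2

Let $\varphi$ be the Fourier coefficients of $\sqrt f$. The Wiener–Lévy theorem in the weighted algebra of (1a) gives $\sum_u(1+\|u\|_1)|\varphi(u)|\le K$. Write $X_s=\sum_u\varphi(u)\varepsilon_{s-u}$ with $\varepsilon$ white noise. Define $X^\circ$ by reducing $s-u$ modulo the sides of the grid, and put $Y^\circ=GX^\circ$.

For fixed $u$, the reduction affects at most $N\|u\|_1/n_{\min}$ sites $s$. By Minkowski's inequality, the standard deviation of $e^T(Y-Y^\circ)$ is at most
$$K\sum_u|\varphi(u)|(\|u\|_1/n_{\min})^{1/2}.$$
The same count, with $c$ or $\dot c$ in place of $\varphi$, bounds the other two terms. ∎

### A moment bound required for Proposition 1

Colons denote Wick products. We use Mehler's formula in the following form (Slepian, 1972). If $\zeta\sim N(0,\mathrm{Id}+\rho)$ in $\mathbb R^{2\nu}$, $\|\rho\|<1$, $Z$ is standard normal and $\Phi$ is bounded, then
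$$\mathrm E\Phi(\zeta)=\sum_{m\ge0}\frac1{2^mm!}\sum_{i_1,\dots,i_{2m}}\rho_{i_1i_2}\cdots\rho_{i_{2m-1}i_{2m}}\,\mathrm E\{\Phi(Z)\,{:}Z_{i_1}\cdots Z_{i_{2m}}{:}\}. \tag{4}$$
The Wick product has second moment at most $(2m)!$. Hence, if the entries of $\rho$ are $O(\mu)$, the $m$th term is at most $\sup|\Phi|\,(K\nu^2\mu)^m$.

Let $B$ and $\rho$ be flat symmetric matrices on the range of $P$, and let $\zeta\sim N(0,\mathrm{Id}+\rho)$. Let $\psi$ be a bounded even function from $\mathbb R^2$ to the symmetric $2\times2$ matrices, with $\mathrm E\psi(Z)=0$. Put $R=\bigoplus_v\psi(\zeta_v)$.

Consider block-diagonal matrices $x$, with one $2\times2$ block per label and the Frobenius inner product. Let $\mathcal T_Bx$ and $\mathcal T_\rho x$ be the block-diagonal parts of $BxB$ and $Bx\rho$. Define, block by block,
$$\Psi_Bx_v=\mathrm E\{\psi(Z)x_v\psi(Z)\},\qquad \Psi_\rho x_v=\mathrm E\{\psi(Z)x_v(ZZ^T-\mathrm{Id})\}.$$
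These four operators are self-adjoint. For either subscript, put $T=|\Psi|^{1/2}\mathcal T|\Psi|^{1/2}$.

**Lemma 7 (Long products).** Fix $0<r'<r<1$ and $k_0>0$, and let $k=\lceil k_0\log N\rceil$. If $\|T_B\|,\|T_\rho\|\le r'$, then for large $N$,
$$\mathrm E\|(RB)^kR\|_F^2\le N^2r^k.$$

Dudeja and Bakhshizadeh (2022) combine partitions with Mehler's formula for products of bounded length. To reach logarithmic length we also use walk counting in the manner of Füredi and Komlós (1981), and the random colouring of Alon et al. (1995).

*Proof. Step 1: diagrams.* The squared norm is the trace of a cyclic product of $2k$ factors $B$, separated by $2k$ *positions*. Two *marked* positions carry $R^2$ and the others carry $R$. Expand the trace in blocks, so that each position receives a label. Group positions with equal labels into $\nu\le2k$ *vertices*. The factors $B$ become the edges of a closed walk through all the vertices, each position being one visit.

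Apply (4) to these $\nu$ blocks, and draw each factor $\rho$ as a further edge. Terms with $m>10k$ contribute at most $(KN)^{2k}(Kk^2\mu)^{10k}\le N^{-2k}$ in total.

A *diagram* is a partition of the positions together with a multiset of at most $10k$ $\rho$-edges. It enters with coefficient at most one. Its value is a product of edge entries and vertex weights, summed over distinct labels for the vertices and over an index in $\{1,2\}$ at each end of each edge. The weight of a vertex is the standard normal expectation of its entries of $\psi$ or $\psi^2$ times its Wick product. It does not depend on the label, and is at most $(Kk)^{\deg}$ in absolute value, with loops counted twice in the degree.

Since $\psi$ is even and centred, we may assume that all degrees are even, and that vertices without a marked position have degree at least four. We classify the vertices as follows.

- A vertex is *heavy* if it has a marked position or degree at least six. Otherwise it is *light*, and has degree four.
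- A light vertex is *odd* if it is joined to some other vertex by an odd number of edges. Otherwise it is *even*.
- An even vertex is *plain* if it has two distinct neighbours and some visit passes from one of them to the other.

Let $j$ be the total degree of the non-plain vertices. There are at least $k-j/4$ plain vertices, since each holds at most two positions. Below, $N^{o(j)}$ stands for a factor at most $(Kk\log N)^{Kj}$.

*Step 2: summing over plain vertices.* Give each label one of $\nu$ colours, independently and uniformly. Put $\chi_i(v)=\nu$ if $v$ has colour $i$, and $\chi_i(v)=0$ otherwise. Then $\mathrm E\prod_i\chi_i(v_i)$ is the indicator that the $v_i$ are distinct. We may therefore sum freely over labels, with weight $\chi_i$ at vertex $i$, and average over colourings.

The entries of $T$ are $O(\mu^2)$. By Hoeffding's inequality, all entries of all the matrices $T\chi_iT-T^2$ are at most $N^{-7/5}$, except with probability $\exp(-N^{1/6})$. The exceptional colourings contribute at most $N^{O(k)}\exp(-N^{1/6})$. For the others,
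$$\|\chi_i^{1/2}T\chi_{i'}^{1/2}\|^2\le\|T\chi_{i'}^{1/2}\|^2+o(1)\le\|T\|^2+o(1)\le r^2. \tag{5}$$

At a plain vertex, the two edges not used by the given visit are either a second visit or two $\rho$-edges. Adjacent plain vertices are of the same kind. Plain vertices therefore form chains of double edges, each chain being of one kind and attached at both ends to non-plain vertices.

Summing over the labels and indices in a chain of $l$ vertices gives an entry of
$$\mathcal T\chi_{i_1}\Psi\mathcal T\chi_{i_2}\Psi\cdots\chi_{i_l}\Psi\mathcal T,$$
with subscript $B$ or $\rho$ according to its kind. Rows of $\mathcal T$ have norm $O(N^{1/2}\mu^2)$. Write $\Psi=|\Psi|^{1/2}\operatorname{sgn}(\Psi)|\Psi|^{1/2}$ and use (5). The entry is then at most $N^{-1+o(1)}r^l$.

Replace each chain by a double edge. The resulting *reduced graph* has $j/2$ edges. Taking absolute values bounds the diagram by
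$$r^kN^{o(j)}N^{-\sum(\deg-4)/4}. \tag{6}$$

*Step 3: cancellation.* Let $j_1$ be the total degree of the heavy vertices, and $j_2$ the number of odd vertices. At most two vertices have marked positions, so
$$\tfrac14\sum(\deg-4)\ge j_1/12-4/3.$$

In the reduced graph every odd vertex has an edge of multiplicity one to another vertex. At least $(j_2-j_1)/2$ such edges join two light vertices. Choose among these greedily, so that the chosen edges are disjoint and no other edge joins two distinct vertices among their endpoints. Each choice excludes at most 32 candidates, so we obtain at least $(j_2-j_1)/64$ edges.

Fix all indices and the labels of the remaining vertices. The sum then factorises over the chosen edges. Each factor is a bilinear form $x^TFx'$, where $F$ is a submatrix of $B$ or $\rho$. It is at most $KN\|x\|_\infty\|x'\|_\infty$, whereas (6) allowed $N^{3/2}$ in place of $N$. Each chosen edge thus gains $N^{-1/2}$, and the diagram is at most
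$$r^kN^{o(j)}N^{4/3-(j_1+j_2)/128}. \tag{7}$$

We claim that $j\le36(j_1+j_2)$. Even vertices have at most two neighbours, and the diagram is connected and contains a heavy vertex. The even vertices therefore induce disjoint paths, each adjacent to a heavy or odd vertex. There are at most $j_1+4j_2$ such paths.

Each path has at most two non-plain vertices. Indeed, the walk cannot pass through a non-plain even vertex from one side to the other. If a path had three, the walk through the middle one would be trapped between the outer two and would never reach a marked position. Hence $j\le j_1+4j_2+8(j_1+4j_2)$, which proves the claim.

*Step 4: counting.* A diagram is determined by the following data:

- the at most $j/2$ positions at non-plain vertices, and their partition;
- the $\rho$-edges among the non-plain vertices;
- for each of the at most $j/2$ maximal runs of other positions, whether it is doubled by $\rho$-edges or identified with another run, and in the latter case with which run and in which direction.

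There are thus $N^{o(j)}$ diagrams with a given $j$. By (7), the total is at most
$$r^kN^{4/3}\sum_{j\ge1}N^{o(j)-j/4608}.$$
Adding the two discarded contributions leaves it below $N^2r^k$. ∎

### Proof of Proposition 1

We first work with $Y^\circ$ in place of $Y$. We show that failure of (3) forces a large eigenvalue of a non-symmetric product. Benaych-Georges et al. (2020) use a similar passage for non-backtracking matrices.

*Step 1: the matrices.* Put $\beta=q/p<1$ and $B_0=\mathrm{Id}-G/p$, which is flat. We have $\|P_0HP_0\|=q+o(1)<1/2$. By the Woodbury identity, the orthogonal projection onto $P\mathbb R^M$ is
$$\widetilde H=PHP+PHP_0(\mathrm{Id}-P_0HP_0)^{-1}P_0HP,$$
and the second term has entries $O(\mu^2)$. On the range of $P$, define
$$B=(1+\beta)\widetilde H-\beta\,\mathrm{Id},\qquad \zeta=PD^{-1/2}Y^\circ,\qquad \psi=\mathrm{Id}-\xi/\alpha.$$
Then $\|B\|\le1$, the entries of $B-PB_0P$ are $O(\mu^2)$, and $R=\mathrm{Id}-\Xi/\alpha$. The matrix $\rho$ is the compression of $\widetilde\Sigma-\mathrm{Id}$, where $\widetilde\Sigma=D^{-1/2}\Sigma^\circ D^{-1/2}$. Both $B$ and $\rho$ are flat.

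*Step 2: the hypothesis of Lemma 7.* As $\epsilon\to0$, $\psi(z)$ tends boundedly to the reflection $\psi_0(z)=2zz^T/|z|^2-\mathrm{Id}$. The radius and direction of $Z$ are independent, and $\mathrm E|Z|^2=2$. Hence both $\Psi_B$ and $\Psi_\rho$ tend to $x\mapsto\mathrm E(\psi_0x\psi_0)$. This map fixes $\mathrm{Id}$, negates $J$, and annihilates symmetric traceless matrices. Therefore $|\Psi|^{1/2}$ tends to the projection onto real circulants.

Let $x$ be such a circulant, with $xP_0=0$ and $\|x\|_F=1$. Replacing $B$ by $B_0$ changes the quadratic forms of $\mathcal T_B$ and $\mathcal T_\rho$ by $O(N\mu^3)=o(1)$.

In the complex Fourier basis $x$ is diagonal, and the matrix with entries $|(B_0)_{\omega\omega'}|^2$ has row sums $N^{-1}\operatorname{tr}B_0^2=\beta+o(1)$. Hence
$$|\operatorname{tr}(x^TB_0xB_0)|\le\beta+o(1). \tag{8}$$
Flatness gives $\operatorname{tr}(x^Tx\widetilde\Sigma)=1+o(1)$ and
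$$\operatorname{tr}(x^TB_0x\rho)=1-p^{-1}\operatorname{tr}(x^TGx\widetilde\Sigma)+o(1). \tag{9}$$
Since $G\preceq\mathrm{Id}$, this is at least $-\beta+o(1)$.

For an upper bound, put $x'=xD^{-1/2}$. Use $\Sigma^\circ\succeq f_{\min}G$, the identity $G=p(\mathrm{Id}-B_0)$, and (8):
$$\operatorname{tr}(x^TGx\widetilde\Sigma)\ge f_{\min}\operatorname{tr}(x'^TGx'G)\ge f_{\min}p^2\{1-\beta-o(1)\}\|x'\|_F^2.$$
As $\|x'\|_F^2\ge1/(pf_{\max})$, both (8) and (9) are bounded in absolute value by
$$1-(1-\beta)f_{\min}/f_{\max}+o(1).$$
This stays below one, uniformly in $q\le q_1$. The operators $\mathcal T$ are bounded independently of $\epsilon$. For a sufficiently small fixed $\epsilon$, we therefore have $\alpha>q_1$, and Lemma 7 applies with a fixed $r<1$.

*Step 3: the least eigenvalue.* Since $\alpha>q_1$, we can fix $t_0\in(\sqrt r,1)$ with $t_0>\beta(1/\alpha-1)$ for all $q\le q_1$. The probability that $RB$ has spectral radius at least $t_0$ is at most $t_0^{-2k-2}N^2r^k$. As $k_0$ is arbitrary, this event is negligible.

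The spectrum of $R$ lies in $[1-1/\alpha,1]$. For $t\in[t_0,1]$, the function $\phi_t(s)=(1+\beta)s/(t+\beta s)$ is increasing and uniformly Lipschitz on that interval. It satisfies $\phi_1\le1$ and $\phi_{t_0}(1)\ge2/(1+t_0)>1$.

Suppose that a unit vector $z\in\mathbb R^M$ has $z^T\Xi z<2\tau$. Since $|Pz|^2\ge1/2$, the vector $z'=Pz/|Pz|$ satisfies $z'^T(\mathrm{Id}-R)z'\le4\tau/\alpha$. For small $\tau$, it follows that $z'^T\phi_{t_0}(R)z'>1$. By continuity there is $t\in[t_0,1]$ at which $\widetilde H\phi_t(R)\widetilde H$ has eigenvalue one, with eigenvector $u$.

Put $x=\phi_t(R)u$. Then $\widetilde Hx=u\ne0$ and
$$(t+\beta R)x=(1+\beta)R\widetilde Hx,$$
which says that $RBx=tx$. So, outside a negligible event, (3) holds for $Y^\circ$ with $2\tau$ in place of $\tau$.

Finally, $\|\Xi(Y)-\Xi(Y^\circ)\|\le K\max_v|Y_v-Y_v^\circ|$. By Lemma 2 this exceeds $\tau$ with probability at most $KN\exp(-n_{\min}/K)$, which is negligible by (1d). ∎

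### Proof of Lemma 5

Define $\Gamma$ on $\ell^2(\mathbb Z^d)$ for every infinite mask. The operators $GCG+H$ are uniformly positive, and $\Sigma^+=(GCG+H)^{-1}-H$. So $\Gamma$ is strongly continuous in $(g,\theta)$, with the product topology on masks. Its entries are uniformly continuous by compactness. A finite grid is a mask that vanishes outside the grid, and most sites are far from the boundary. Therefore $\mathcal F_{\rm all}\to\frac12\mathrm E(\Gamma\dot C)_{00}$.

For a lag $u$ and a finite non-empty set $F\subset\mathbb Z^d\setminus\{0,u\}$, put
$$A_{s,s+u}=g_sg_{s+u}\prod_{t\in F}(g_{s+t}-p),$$
with indices modulo the sides of the grid and all other entries zero. The proof of Lemma 3 shows that $A$ is flat outside a negligible set. By the preceding paragraph, $N^{-1}\mathrm E\operatorname{tr}(\Gamma A)$ converges to the continuous function
$$\sigma(\theta)=\mathrm E\Big\{\Gamma_{0u}\prod_{t\in F}(g_t-p)\Big\}.$$

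Suppose that $\sigma(\theta_0)=0$ for all $u$ and $F$. The products, together with the constant, form an orthogonal basis for functions of the sites outside $\{0,u\}$. Hence $\Gamma_{st}=g_sg_t\gamma(s-t)$ almost surely, for some even function $\gamma$. By continuity this holds for every mask. Since $\Sigma\Gamma\Sigma=G\dot CG$,
$$\dot c(s-t)=\sum_{x,x'\in S}c(s-x)\gamma(x-x')c(x'-t)\qquad\text{for every finite }S\ni s,t. \tag{10}$$

Choose $u\ne0$ with $c(u)\ne0$, and let $u'\notin\{0,-u\}$. Take $s=0$ and $t=2u+u'$. Form the mixed difference of (10) as the sites $u$ and $u+u'$ are added to $\{s,t\}$. This gives
$$\gamma(u')\{c(u)^2+c(u+u')^2\}=0.$$
As $\gamma$ is even, it vanishes away from the origin. Comparing $S=\{0\}$ with $S=\{0,u\}$ at $s=t=0$ then gives $\gamma(0)=0$. So $\dot c\equiv0$, contrary to (1b). ∎

### Proof of Lemma 6

By Lemma 2 and (1d), replacing $Y$ by $Y^\circ$ changes both expectations by $o(N)$. After this replacement, $\mathrm E(wY^{\circ T})=A$ and $\mathrm E\{(\Gamma Y^\circ)^Tw\}=\operatorname{tr}(\Gamma A)$.

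Each $\mathrm E\xi(Z)^m$ is a scalar matrix, so we can centre each power of $\Xi$ by subtracting a scalar. Polynomials in $G$ are spanned by $\mathrm{Id}$ and $B_0$, and $GB_0=-\beta G$. By induction on the length of monomials, $GWG$ equals $\pi_0G$ plus a fixed linear combination of terms
$$G\psi_1B_0\psi_2\cdots B_0\psi_lG,\qquad l\ge1,$$
where the $\psi_i$ are centred powers of $\Xi$. It suffices to show that each such term contributes $o(N)$.

Expand $\psi_1B_0\cdots\psi_l$ in the real Fourier basis. The factors $\psi_i$ are constant on the range of $P_0$, which has bounded dimension. Suppose that $\nu$ distinct labels occur, $\nu_1$ of them exactly once. Then $l+\nu_1\ge2\nu$. The factors $B_0$ give $O(\mu^{l-1})$.

Let $\Phi(\zeta)$ be the product of the entries of the $\psi_i$. A label occurring once carries an even centred function, so it needs at least two Wick indices in (4). Hence $\mathrm E\Phi=O(\mu^{\nu_1})$.

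For the second expectation, let $x$ and $x'$ be Fourier coordinates of $\Gamma Y^\circ$ and $w$. Integration by parts gives
$$\mathrm E(xx'\Phi)=\mathrm E(xx')\,\mathrm E\Phi+\sum_{i,i'}\operatorname{cov}(x,\zeta_i)\operatorname{cov}(x',\zeta_{i'})\,\mathrm E\,\partial_i\partial_{i'}\Phi .$$
The two derivatives replace at most two Wick indices, which loses one factor $\mu$. That factor is restored by $\operatorname{cov}(x',\zeta_{i'})=O(\mu)$, since $A$ is flat. The other covariances are bounded.

In both expectations, the terms with given $\nu$ and $\nu_1$ therefore total $O(N^\nu\mu^{l-1+\nu_1})\le N^{1/2+o(1)}$. ∎

### Proof of Theorem 1

Take $A$ from Lemma 5. Put $V=0$ if the mask is irregular or $A$ is not flat. Otherwise, apply Lemma 4 to $V_0=\Xi w$, where $w=A(\Sigma^\circ)^+Y$. This gives the tangent field
$$V=\eta\Pi w,\qquad \Pi=\Xi-\Xi(H\Xi H)^+\Xi .$$
The derivative bound in the proof of Lemma 4 shows that $\|V_0\|_*^2\le KN$. Hence $\mathrm E\,\delta(V)^2\le KN$.

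On the event (3) we have $\eta=1$ and $\Pi=G\Pi G$. Since $\Xi^2\preceq\Xi$, we also have $\operatorname{tr}\Pi\ge\operatorname{tr}\Xi-|M|$. By Lemmata 2 and 3, the right-hand side has mean $(\alpha-q)N+o(N)$.

Given a small $t>0$, approximate $1/x$ on $[\tau,1]$ by a polynomial. This yields a polynomial $W$ in $\Xi$ and $G$ with $\|W-\Pi\|\le t$ on the event (3). The first part of Lemma 6 gives $\pi_0p\ge\alpha-q-t$. The second part and (2) give
$$\mathrm E\{U\delta(V)\}=\mathrm E\{(\Gamma Y)^TV\}=\{\pi_0\sigma(\theta)+O(t)+o(1)\}N.$$
The field $V$ does not depend on $t$, so
$$\liminf N^{-1}|\mathrm E\{U\delta(V)\}|\ge(\alpha-q)|\sigma(\theta)|.$$
By Lemma 1, we may replace $U$ here by $U-\mathcal PU$. The Cauchy–Schwarz inequality and (1) now give
$$\liminf(\mathcal F_{\rm all}-\mathcal F_{\rm per})\ge(\alpha-q)^2\sigma(\theta)^2/K. \tag{11}$$
This holds for every $\theta$, and is positive at the point for which $A$ was chosen. ∎

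### Proof of Theorem 2

**Part (a).** Irregular masks contribute $o(1)$, because all conditional moments below grow at most polynomially in $N$. Fix a regular mask.

Let $\Lambda$ be the circulant with eigenvalues $h/f$, and put $U_0=U_{h/f}$. Define
$$L=\tfrac12(G\dot CG-\Sigma\Lambda\Sigma),\qquad w=L\Sigma^+Y,\qquad w'=\{\Sigma^+-(C^\circ)^{-1}\}Y.$$
Then $Hw=0$, $\mathrm E(wY^T)=L$ and $\delta(w)=U-U_0$.

Let $F$ be any of $L$, $\Sigma-C^\circ$ and $G\dot CG-\dot C^\circ$. We claim that, for Fourier basis vectors $e$ and $e'$,
$$|Fe|^2=O(q),\qquad e'^TFe=O(q). \tag{12}$$
To see this, substitute $G=\mathrm{Id}-H$ and expand. By Lemma 2, the matrices $C$, $\dot C$ and $\Lambda$ act on $e$ as scalars, up to $o(1)$. The terms without $H$ therefore cancel up to $o(1)$. In every other term, the outermost factors $H$ act on multiples of $e$ and $e'$, up to $o(1)$. Since $|He|^2\le3q$, the claim follows.

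We have $w'=(C^\circ)^{-1}(C^\circ-\Sigma)\Sigma^+Y$. So, by (12), every Fourier coordinate of $w$ and $w'$ has variance $O(q)$. Also $\bar I\ge f_{\min}|S|/N$, and (12) shows that the weights of $U_W$ and $U_0$ differ by $O(q)$. Thus $\mathrm E(U_W-U_0)^2\le Kq^2N$. It remains to prove that
$$\mathrm E\{\mathcal P\delta(w)\}^2\le Kq^2N. \tag{13}$$

Write $f_v$ for the value of $f$ at label $v$, and consider the rotational field with components
$$(V_0)_v=f_v^{-1}(w_v^TJY_v)\,JY_v .$$
Decompose it as $V_0=V_1+V_3$, where $V_3$ is the Wick-ordered cubic part and $V_1$ is the sum of the three single contractions. The contraction of $Y_v$ with itself uses $\Sigma_{vv}=f_v\mathrm{Id}+O(q)$. The other two use $L_{vv}=O(q)$. Hence $V_1=Pw+F_1w+F_2Y$, with $\|F_1\|,\|F_2\|=O(q)$. As $P_0$ has bounded rank,
$$\|V_1-w\|_*^2\le Kq^2N. \tag{14}$$

For jointly Gaussian centred vectors $Z^1,\dots,Z^m$ indexed by labels, we have
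$$\mathrm E\Big(\sum_vt_v\,{:}Z^1_v\cdots Z^m_v{:}\Big)^2\le m!\,|t|^2\,\|\operatorname{cov}Z^1\|\prod_{i\ge2}\max_v\operatorname{var}Z^i_v. \tag{15}$$
Indeed, the left-hand side is at most $m!$ times the quadratic form in $t$ of the entrywise product of the covariance matrices. Then (15) follows from Schur's inequality $\|F\circ F'\|\le\|F\|\max_vF'_{vv}$, valid for $F'\succeq0$.

Apply (15) with two coordinates of $Y_v$ and one of $w_v$. It gives $\|\operatorname{cov}V_3\|\le Kq$. In whitened coordinates, the gradient of a Wick cubic has three times its mean square. Therefore
$$\|HV_3\|_*^2\le K\,\mathrm E|HV_3|^2\le Kq|M|\le Kq^2N. \tag{16}$$

The operator $\delta$ sends Wick cubics to Wick quartics. So $\delta(GV_3)$ is the Wick-ordered version of $Y^T\Sigma^+V_0$. Since $V_0$ is rotational, $Y^T(C^\circ)^{-1}V_0=0$, and hence
$$\delta(GV_3)=\sum_vf_v^{-1}\,{:}(w_v^TJY_v)(w_v'^TJY_v){:}\,.$$
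Two of the four factors have variance $O(q)$, so (15) yields
$$\mathrm E\,\delta(GV_3)^2\le Kq^2N. \tag{17}$$

Let $V$ be the tangent field that Lemma 4 associates with $V_0$. Then
$$GV_0-V=(1-\eta)GV_0+\eta G\mathcal RV_0 .$$
The first term and its gradient vanish outside a negligible event, by Proposition 1. For the second, use Lemma 4 and $HV_0=H(V_1-w)+HV_3$. By (14) and (16), we obtain $\|GV_0-V\|_*^2\le Kq^2N$.

Finally, Lemma 1 gives
$$\mathcal P\delta(w)=\mathcal P\big[\delta(GV_0-V)-\delta\{G(V_1-w)\}-\delta(GV_3)\big].$$
With (2), (14) and (17), this proves (13). The bound on $\mathcal F_{\rm per}-\mathcal F_W$ follows from (1).

**Part (b).** By Lemma 2, $\|C-C^\circ\|_F^2+\|\dot C-\dot C^\circ\|_F^2=o(N)$. We may therefore use $C^\circ$ in all the traces below.

Put $\bar f=p^2f+pqc_0$. For continuous even weights $\lambda$ and $\lambda'$ bounded by $K$,
$$N^{-1}\mathrm EUU_\lambda=\tfrac12\langle\lambda\dot{\bar f}\rangle+o(1), \tag{18}$$
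$$N^{-1}\mathrm EU_\lambda U_{\lambda'}=\tfrac12\langle\lambda\lambda'\bar f^2\rangle+\tfrac q2\big\langle\!\big\langle\lambda(\omega)\lambda'(\omega')\{f(\omega)+f(\omega')-c_0\}^2\big\rangle\!\big\rangle+O(q^2), \tag{19}$$
where the double brackets average over both frequencies.

Equation (18) follows from $\mathrm E\Sigma^\circ=D$. For (19), let $\Lambda$ and $\Lambda'$ now be the circulants with eigenvalues $\lambda$ and $\lambda'$. Then $(2N)^{-1}\mathrm E\operatorname{tr}(\Lambda\Sigma^\circ\Lambda'\Sigma^\circ)$ is a polynomial in $q$ of degree at most four. It is bounded on $[0,1]$, so its coefficients are bounded. Its linear coefficient is half the change in the trace when one site is deleted from the full grid. Deleting the origin adds $N^{-1}\{C^\circ_{00}-f(\omega)-f(\omega')\}$ to the $(\omega,\omega')$ entry of $\Sigma^\circ$. This gives (19).

By (13), $N\mathcal F_{\rm per}=2\mathrm EUU_0-\mathrm EU_0^2+O(q^2)N$. Substituting $\lambda=\lambda'=h/f$ in (18) and (19), we find
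$$\mathcal F_{\rm per}=\tfrac12\langle h^2\rangle-q\big\{c_0\langle h^2/f\rangle+\langle h\rangle^2-2c_0b\langle h\rangle+\tfrac12c_0^2b^2\big\}+O(q^2). \tag{20}$$

Next let $Q_i$, for $i=0,1,2$, be the $M\times M$ submatrix of the circulant with eigenvalues $h^i/f$. The Schur complement formula for $(\Sigma^\circ)^+$ gives
$$\operatorname{tr}\big[\{(\Sigma^\circ)^+\dot C^\circ\}^2\big]=\sum_{\omega\in\Omega}h(\omega)^2-2\operatorname{tr}(Q_0^{-1}Q_2)+\operatorname{tr}\{(Q_0^{-1}Q_1)^2\}.$$
Each $Q_i$ has constant diagonal $\langle h^i/f\rangle+o(1)$. Its off-diagonal part has expected squared Frobenius norm at most $Kq^2N$. Terms linear in the off-diagonal parts have zero trace. Since $\|Q_0^{-1}\|\le f_{\max}$, the higher terms have expectation $O(q^2)N$. Thus
$$\mathcal F_{\rm all}=\tfrac12\langle h^2\rangle-q\big\{\langle h^2/f\rangle/a-b^2/(2a^2)\big\}+O(q^2). \tag{21}$$
Subtracting (20) from (21) and rearranging gives $\Delta$.

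The first two terms of $\Delta$ have a non-negative sum, by the Cauchy–Schwarz inequality for $(f-1/a)/\sqrt f$ and $(h-b/a)/\sqrt f$. If $f$ is not constant, that sum vanishes only when $h=b/a+t(f-1/a)$ for some $t$. The last term is then $\frac12(c_0-1/a)^2(b-2t)^2$. It vanishes only when $h=t(f+1/a)$. ∎

### Proof of Corollary 1

Let $\pi$ be a smooth prior supported within distance $t$ of $\theta$, with finite Fisher information $i(\pi)$. The van Trees inequality (Gill and Levit, 1995) gives
$$\int N\,\mathrm E_\gamma(T_N-\gamma)^2\pi(\gamma)\,d\gamma\ge\Big\{\int\mathcal F_{\rm per}(\gamma)\pi(\gamma)\,d\gamma+\frac{i(\pi)}N\Big\}^{-1}.$$
Since $\mathcal F_{\rm per}\le K$, Fatou's lemma allows us to take the upper limit inside the integral.

For (a), use (11) and the continuity of $\sigma$ and $\mathcal F$. For (b), use Theorem 2(a) and (20), whose coefficients are continuous in $\theta$. In both cases, let $t\downarrow0$. ∎

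### Proof of Proposition 2

Here $h=1$, $b=a$ and $\mathcal F_{\rm all}=p/2$. Also $\kappa=ac_0>1$, by the Cauchy–Schwarz inequality. Thus $\Delta=(\kappa-1)^2/2$, and Theorem 2 gives everything except the lower bound on $\mathcal F_{\rm per}-\mathcal F_W$.

By Lemmata 2 and 3, $\bar I=\bar f+o(1)$ uniformly over frequencies and regular masks. Hence $\mathrm E(U_W-U_{1/\bar f})^2=o(N)$. By (18) and (19), the minimiser in (1) is $t=1+O(q)$. Put
$$m=\{a(f-c_0)^2+2(f-c_0)+c_0\}/f,\qquad \widetilde m=m-\langle m\rangle .$$
Since $f$ takes a whole interval of values and $a>0$, we have $\widetilde m\not\equiv0$. Equations (18) and (19) give
$$N^{-1}\mathrm E\{(\mathcal PU-tU_W)\,U_{\widetilde m/\bar f}\}=-\tfrac q2\langle\widetilde m^2\rangle+O(q^2),\qquad N^{-1}\mathrm EU_{\widetilde m/\bar f}^2=\tfrac12\langle\widetilde m^2\rangle+O(q).$$
By the Cauchy–Schwarz inequality and (1),
$$\mathcal F_{\rm per}-\mathcal F_W\ge\tfrac12\langle\widetilde m^2\rangle q^2-Kq^3,$$
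which is at least $q^2/K$ for small $q$. ∎
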